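# The amortized cost of quadratic entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $\log^3 n$, how many entries of an $n\times n$ distance matrix $d$ of negative type must be evaluated to estimate the quadratic entropies $p^Tdp$ of $M$ arbitrary distributions to relative error $\varepsilon$. The answer is $\min\{n^2,\ n+(M+\sqrt{nM})/\varepsilon\}$, and the lower bound already holds for Euclidean and spherical geodesic distances. For general metrics the answer is $\min\{n^2,\ n+M/\varepsilon^2\}$, so negative type removes the Monte Carlo dependence on $\varepsilon$. For one distribution we attain the lower bound up to a constant, with arithmetic cost of the same order. We also combine a cached distance sketch with pair sampling so that their variance reductions multiply.

## 1 Introduction

We study the cost of estimating the quadratic entropies
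$$Q_i:=p^{(i)T}d\,p^{(i)},\qquad i\in[M],$$
of many distributions on the same $n$ points. The distributions are given explicitly. An algorithm accesses $d$ by *evaluating* entries, which it may choose adaptively.

Let $T_{\rm neg}(n,M,\varepsilon)$ be the least number of evaluations with which a randomized algorithm, for all distributions and all $d$ of negative type, achieves
$$\mathbb P\left(|\hat Q_i-Q_i|\le\varepsilon Q_i\text{ for every }i\right)\ge 2/3 .$$
Define $T_{\rm met}$ in the same way for arbitrary metrics.

**Theorem 1.1.** *Let $n\ge24$, $M\ge1$ and $0<\varepsilon\le1/1200$, and write*
$$F_{\rm neg}:=\min\left\{n^2,\ n+\frac{M+\sqrt{nM}}{\varepsilon}\right\},\qquad F_{\rm met}:=\min\left\{n^2,\ n+\frac{M}{\varepsilon^2}\right\}.$$
*For $\bullet\in\{{\rm neg},{\rm met}\}$ we have $T_\bullet=\Omega(F_\bullet)$ and $T_\bullet=O(F_\bullet\log^3n)$, with absolute constants. The lower bound on $T_{\rm neg}$ holds even if $d$ is known to be Euclidean, or known to be spherical geodesic. For $M=1$, $T_{\rm neg}=\Theta(F_{\rm neg})$.*

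Nothing is assumed about dimension, spectral decay, supports, or the ratio of the largest distance to the smallest.

### 1.1 Context

Huntsman [15] computes the quadratic entropy of every row of a Markov chain whose states carry a Euclidean or spherical geodesic distance. That paper contrasts a random sketch, which is shared by all rows, with pair sampling, which starts afresh for each row. The guarantees for both methods require order $\varepsilon^{-2}$ samples.

This raises the question of whether pair sampling must start afresh. How much do the distances evaluated for one distribution reveal about the next, when their supports may have no pair in common?

For a Markov chain we have $M=n$, and Theorem 1.1 gives a simple answer up to logarithms. Until the whole matrix has been read, each row costs $\varepsilon^{-2}$ evaluations for a general metric and $\varepsilon^{-1}$ for a distance of negative type. For example, at $\varepsilon=n^{-1/2}$ the totals are $n^2$ and $n^{3/2}$.

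Theorem 1.1 counts evaluations, which is the relevant cost when distances are expensive or coordinates are unavailable. Its lower bounds do not constrain algorithms that read coordinates. Its algorithm for general $M$ runs in polynomial time, but uses more than $n^2$ arithmetic operations. The estimators in §5 save arithmetic as well.

### 1.2 Related work

For one uniform distribution, $Q$ is the average distance. Indyk [16] estimated it with $\tilde O(n\varepsilon^{-3.5})$ evaluations. Barhum, Goldreich and Shraibman [4] improved this to $O(n\varepsilon^{-2})$, and also treated the Euclidean case by random projections. The best bound we know is $O(n+\varepsilon^{-2})$, due to Chechik, Cohen and Kaplan [8]. Esfandiari and Mitzenmacher [12] obtain $\tilde O(n+\varepsilon^{-2})$ under a relaxed triangle inequality and prove an $\Omega(n)$ lower bound.

Running these methods separately on $M$ subsets costs up to $M(n+\varepsilon^{-2})$. Theorem 1.1 improves both terms. Even for $M=1$, it replaces $n+\varepsilon^{-2}$ by the optimal $n+\sqrt n/\varepsilon$ when $d$ has negative type.

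Positive semidefinite (PSD) and negative type matrices have low-rank approximations computable from few entries [3]. For a PSD matrix with bounded entries, $\tilde O(n/\varepsilon)$ evaluations give spectral error $\varepsilon n$ [21]; see also [5]. The resulting error in a quadratic form is $\varepsilon n\|p\|^2$, which is additive and is uninformative for small supports. Algorithms for kernel sums [2, 23] retain at least a quadratic dependence on $1/\varepsilon$, and for the Frobenius norm of a PSD matrix that dependence is necessary [6]. The closest analogue of our speedup is Hutch++ [20], which samples the residual of a low-rank approximation. It estimates one trace from matrix-vector products, each of which involves every entry.

Our tools have the following sources.

- Lemma 3.1 combines the greedy spanner [1] with a sampling argument in the style of [18]. The reweighting in Proposition 3.2 follows Clarkson [9].
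- The update (3) is the LogDet Bregman projection used in metric learning [10]. Cumulative loss bounds for online metric and matrix prediction appear in [17, 14].
- The hidden signs in §4 elaborate the usual hard instance for same-cluster queries (cf. [19]).
- In §5 we use block averages (cf. [25]), randomized Kaczmarz projections [24], and the sketch of [15].

### 1.3 Paper organization

We fix notation in §2. The algorithm for many distributions is in §3, and the lower bounds are in §4. In §5 we give estimators with low runtime. All proofs are in Appendix A, which ends by assembling Theorem 1.1.

## 2 Negative type distances and pair weights

A symmetric nonnegative matrix $d$ with zero diagonal has *negative type* if its quadratic form is nonpositive on vectors summing to zero. By Schoenberg's theorem [22], this is equivalent to
$$d_{jk}=\|\psi^{(j)}-\psi^{(k)}\|^2\tag{1}$$
for some vectors $\psi^{(j)}\in\mathbb R^n$. Our algorithms never compute these vectors. Note that $\sqrt d$ obeys the triangle inequality if $d$ has negative type, and also if $d$ is a metric.

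Let $E$ be the set of unordered pairs of distinct points. For $e=\{j,k\}$ put $w^{(i)}_e:=2p^{(i)}_jp^{(i)}_k$, so that $Q_i=\sum_e w_e^{(i)}d_e$. Throughout, $\log$ is natural, $n\ge2$, $\varepsilon,\delta\in(0,1/2]$, and
$$\lambda:=2\lceil\log_2n\rceil .$$

## 3 Efficient estimation for many distributions

The algorithm first finds upper bounds on all distances that are good enough for importance sampling under every $p^{(i)}$. It then samples pairs while training a single predictor of $d$, which serves as a control variate for all the distributions.

### 3.1 Upper bounds on unseen distances

Let $H$ be a connected graph on $[n]$ whose edges have been evaluated, and give each edge $f$ the length $\sqrt{d_f}$. Let $D_e$ be the *square* of the shortest path length in $H$ between the endpoints of $e$. Then $D_e\ge d_e$, and adding edges to $H$ can only decrease $D_e$. Write
$$S_i:=\sum\nolimits_e w^{(i)}_eD_e\ge Q_i ,$$
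and call $e$ *loose* if $D_e>\lambda^2d_e$.

**Lemma 3.1.** *Let $\mu$ be a distribution on $E$. After $t$ IID samples from $\mu$ are added to $H$, the expected $\mu$-measure of the loose pairs is at most $2n/(t+1)$.*

A few loose pairs can still dominate $S_i$. Sampling in proportion to $w_e^{(i)}D_e$ might repair them only one at a time, since their scales can be arbitrarily far apart. We therefore sample by rank. Set
$$h:=\sum_{r=1}^{|E|}\frac1r,\qquad R:=\left\lceil4\log\frac{4M2^\lambda}{\delta}\right\rceil,\qquad \tau:=\left\lceil2h\log\frac{4MR}\delta\right\rceil .$$
Start with a spanning star for $H$ and with weights $\omega_i=1$. Repeat the following round $R$ times.

1. For each $i$, rank the pairs by decreasing $w_e^{(i)}D_e$. Let $\mu_i$ give probability $1/(hr)$ to the pair of rank $r$.
2. Draw $4n\tau$ pairs from $\sum_i\omega_i\mu_i/\sum_i\omega_i$. Evaluate them, add them to $H$, and update $D$.
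3. For each $i$, evaluate $\tau$ fresh samples from $\mu_i$ without adding them to $H$. If none is loose, say that $i$ *passes* and halve $\omega_i$.

**Proposition 3.2.** *Suppose $\sqrt d$ obeys the triangle inequality. This procedure makes $O((n+M)\log^3(nM/\delta))$ evaluations, and with probability at least $1-\delta/2$ it ends with*
$$S_i\le2\lambda^2Q_i\quad\text{for every }i.\tag{2}$$

### 3.2 A predictor with bounded total error

Now freeze $H$ and $D$. Take a minimum spanning tree of $H$, and orient its edges and all pairs arbitrarily. Define $a_e\in\mathbb R^{n-1}$ to have entry $\pm\sqrt{d_f}$ at each tree edge $f$ on the path joining the endpoints of $e$, signed by the direction of travel, and zeros elsewhere. We predict
$$y_e:=d_e+\|a_e\|^2/n .$$
The second term is a regularizer. It is known exactly, so it will cause no bias.

Maintain a matrix $K$, initially $2I$, and predict $\tilde y_e:=\min\{a_e^TKa_e,\ 2D_e\}$. When a pair $e$ with $D_e>0$ is evaluated, record the normalized error $\zeta:=(y_e-\tilde y_e)/(2D_e)$. Then update
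$$K\leftarrow K+\frac{y_e-\hat y}{\hat y^2}\,Ka_ea_e^TK,\qquad\text{where }\hat y:=a_e^TKa_e .\tag{3}$$

**Lemma 3.3.** *If $d$ has negative type, then along any sequence of such evaluations $K$ stays positive definite, $|\zeta_t|\le1$, and*
$$\sum\nolimits_t\zeta_t^2\le B:=2n\log(2n).\tag{4}$$

This is the only step in §3 that needs more than the triangle inequality for $\sqrt d$. The bound does not depend on the length of the sequence, so all $M$ distributions share one budget of squared error.

### 3.3 The estimator

Set
$$\Lambda:=\log\frac{8M}\delta,\qquad V:=4\Lambda+\frac BM,\qquad N:=\left\lceil\frac{8\lambda^2\sqrt{V\Lambda}}{\varepsilon}\right\rceil .$$
Process the distributions in turn, never resetting $K$. If $S_i=0$, output $0$. Otherwise run an *epoch* of $N$ steps. Step $t$ draws a pair $e$ with probability $w_e^{(i)}D_e/S_i$, evaluates it, forms
$$Z_t:=\sum\nolimits_{e'} w_{e'}^{(i)}\left(\tilde y_{e'}-\frac{\|a_{e'}\|^2}{n}\right)+2S_i\zeta_t ,\tag{5}$$
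and then applies (3). If $\sum_t\zeta_t^2\le V$ over the epoch, output the mean of its $Z_t$. Otherwise reject the epoch and run another for the same $i$.

**Theorem 3.4.** *If $d$ has negative type, the algorithm of §§3.1–3.3 always makes*
$$O\left(\left(n+\frac{M+\sqrt{nM}}\varepsilon\right)\log^3\frac{nM}\delta\right)$$
*evaluations. With probability at least $1-\delta$, all $M$ outputs have relative error at most $\varepsilon$.*

## 4 Lower bounds

Each of the three terms in Theorem 3.4 has its own obstruction. Propositions 4.2–4.4 hold for both Euclidean and geodesic distance between distinct unit vectors in dimension at most $2n$. We use the following form of Erdős's antichain argument [11].

**Lemma 4.1.** *Suppose $f:\{\pm1\}^t\to\mathbb R$ decreases by at least $\gamma>0$ whenever one coordinate changes from $-1$ to $+1$. For uniform $\sigma$ and any interval $I$,*
$$\mathbb P(f(\sigma)\in I)\le(1+|I|/\gamma)/\sqrt t .$$

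### 4.1 Hidden signs

For the term $\sqrt{nM}/\varepsilon$, we give each point a random sign along one of $q$ hidden directions. Finding a point's direction takes order $q$ evaluations, and its sign is invisible until then. A group of $s$ unknown signs moves a quadratic entropy by order $1/(q\sqrt s)$.

**Proposition 4.2.** *Let $s\ge128$ and $q\ge1$ be integers with $q+Ms\le n$ and $\varepsilon q\sqrt s\le1/2400$. Then more than $Msq/128$ evaluations are necessary.*

### 4.2 A hidden pair and a hidden outlier

The term $M/\varepsilon$ is the cost of checking a predictor that is already correct.

**Proposition 4.3.** *Let $q\ge1$ be an integer with $q<1/(16\varepsilon)$ and $M\le\lfloor n/2\rfloor\lfloor n/(2q)\rfloor$. Then at least $Mq/3$ evaluations are necessary.*

The term $n$ is the familiar outlier bound (cf. [12]), placed on a sphere.

**Proposition 4.4.** *If $n\ge5$ and $\varepsilon\le1/3$, at least $n/6$ evaluations are necessary.*

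### 4.3 Comparison with general metrics

Every assignment of values in $\{1,2\}$ to the pairs is a metric. For such distances one entry need say nothing about another.

**Proposition 4.5.** *Under the assumptions of Theorem 1.1, $T_{\rm met}=\Omega(\min\{n^2,M/\varepsilon^2\})$.*

## 5 Scaling

We now reduce arithmetic as well as evaluations. Fix one distribution $p$ with quadratic entropy $Q$, and let $d$ have negative type. In this section $n$ can be taken to be the support size of $p$.

### 5.1 Sampling pairs in blocks

Draw two points independently from $p$, and let $c$ be the one with the smaller value of $\sum_jp_jd_{jc}$. Put
$$r_j:=d_{jc},\qquad g:=\sum\nolimits_jp_jr_j,\qquad G_{jk}:=\tfrac12(r_j+r_k-d_{jk}),$$
so that $Q=2g-2p^TGp$. By (1), $G$ is the Gram matrix of the vectors $\psi^{(j)}-\psi^{(c)}$. If $g=0$ then $Q=0$, and we stop.

Otherwise let $\nu$ be the distribution with $\nu_j\propto p_j\sqrt{r_j}$. Indices with $\nu_j=0$ contribute nothing to $p^TGp$, and we delete them without renormalizing $p$ or changing $n$. Split each remaining weight $p_j$ into $n_j:=\lceil n\nu_j\rceil$ equal pieces. There are at most $2n$ pieces.

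For an integer $1\le b\le n$, put the pieces independently and uniformly into $L:=\lceil n/b\rceil$ bins. This gives weight vectors $v^{(1)},\dots,v^{(L)}$ with sum $p$. Repeat independently to get $v'^{(1)},\dots,v'^{(L)}$. For a matrix $\bar G$ chosen before the bins, define
$$\hat Q:=2g-2p^T\bar Gp-2L\sum_{\ell=1}^Lv^{(\ell)T}(G-\bar G)v'^{(\ell)} .\tag{6}$$
Blocks are useful because (6) needs only $L+1$ bilinear forms in $\bar G$, and none of its individual entries.

**Lemma 5.1.** *The estimator (6) is unbiased, and its last sum involves at most $4nb$ entries of $G$ in expectation. If*
$$\mathbb E\left[\sum\nolimits_{j,k}\nu_j\nu_k\frac{(G-\bar G)_{jk}^2}{r_jr_k}\ \Big|\ c\right]\le\eta\quad\text{for every }c,\tag{7}$$
*then $\mathrm{Var}(\hat Q)\le4\eta Q^2/(nb)$.*

### 5.2 A control variate for any distance of negative type

Let $\phi_j:=(\psi^{(j)}-\psi^{(c)})/\sqrt{r_j}$, a unit vector, and draw $j_1,\dots,j_N$ IID from $\nu$. Define $P_0:=I$ and
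$$P_t:=(I-\phi_{j_t}\phi_{j_t}^T)P_{t-1},\qquad\bar P:=\frac1{N+1}\sum_{t=0}^NP_t,\qquad\bar G_{jk}:=\sqrt{r_jr_k}\,\phi_j^T(I-\bar P)\phi_k .$$

**Theorem 5.2.** *With this $\bar G$ and $b=N\le n$, the estimator (6) takes at most $(5N+2)n$ evaluations and $O(nN)$ arithmetic operations in expectation, and*
$$\mathrm{Var}(\hat Q)\le\frac{4Q^2}{nN^2}.$$

For example, relative error $1/n$ for Euclidean or geodesic distance in $\mathbb R^m$ takes time $O(mn^{3/2})$. At this accuracy the guarantees in [8, 15] are no better than forming $d$.

### 5.3 Amortization with a cached sketch

Let the points $x^{(j)}$ be the columns of $X\in\mathbb R^{m\times n}$. As in [15], suppose we have cached $U^TX$, where $U$ has $N$ IID columns $u^{(t)}\sim\mathcal N(0,I_m)$ and $p$ does not depend on $U$.

We attach an interval $I_j(u)$ to each point and direction. In the Euclidean case its endpoints are $0$ and $\sqrt{\pi/2}\,u^T(x^{(j)}-x^{(c)})$. In the geodesic case put $z_j:=u^Tx^{(j)}-u^Tx^{(c)}\cos r_j$ and
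$$I_j(u):=\left\{\pi\,\mathrm{erf}(t/\sqrt2)\ :\ t>0,\ z_j+t\cos r_j<0\right\}.$$
This integrates the sign sketch over the component of $u$ along $x^{(c)}$. In both cases set
$$\bar G_{jk}:=\frac1N\sum_{t=1}^N\left|I_j(u^{(t)})\cap I_k(u^{(t)})\right| .$$

**Theorem 5.3.** *With this $\bar G$, the estimator (6) takes expected time $O(nN\log n+mnb)$ per distribution, counting scalar function values at unit cost. It satisfies*
$$\mathrm{Var}(\hat Q^{\rm euc})\le\frac{2\pi Q^2}{nbN},\qquad\mathrm{Var}(\hat Q^{\rm geo})\le\frac{64\,Q^2}{\pi nbN}.\tag{8}$$

The sketch alone has the variance bounds $(\pi/2-1)Q^2/N$ and $(\pi Q/2-Q^2)/N$, respectively [15]. In (8), the factor $1/N$ from directions multiplies the factor $1/(nb)$ from pairs. The geodesic bound on relative error also stays fixed as the data concentrate and $Q\to0$.

For example, $n=169343$, $N=100$ and $b=1$ give a geodesic relative standard deviation of at most $0.0011$. At $Q=1/2$, the bound for the sketch alone reaches this at $N\approx1.8\times10^6$. These figures compare worst-case guarantees; we report no experiments.

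## References

1. I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.* 9, 1993.
2. A. Backurs, P. Indyk, C. Musco, T. Wagner. Faster kernel matrix algebra via density estimation. *ICML*, 2021.
3. A. Bakshi, N. Chepurko, D. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. *FOCS*, 2020.
4. K. Barhum, O. Goldreich, A. Shraibman. On approximating the average distance between points. *APPROX-RANDOM*, 2007.
5. R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva, D. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. arXiv:2305.05826.
6. R. Bhattacharjee, E. Epperly, C. Musco, A. Tian. Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503.
7. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66, 2007.
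8. S. Chechik, E. Cohen, H. Kaplan. Average distance queries through weighted samples in graphs and metric spaces. *APPROX-RANDOM*, 2015.
9. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.
10. J. Davis, B. Kulis, P. Jain, S. Sra, I. Dhillon. Information-theoretic metric learning. *ICML*, 2007.
11. P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.
12. H. Esfandiari, M. Mitzenmacher. Metric sublinear algorithms via linear sampling. arXiv:1807.09302.
13. M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1995.
14. E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
15. S. Huntsman. Efficient quadratic entropy with distance sketches. arXiv:2610.11976.
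16. P. Indyk. Sublinear time algorithms for metric space problems. *STOC*, 1999.
17. P. Jain, B. Kulis, I. Dhillon, K. Grauman. Online metric learning and fast similarity search. *NIPS*, 2008.
18. D. Karger, P. Klein, R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42, 1995.
19. A. Mazumdar, B. Saha. Query complexity of clustering with side information. *NIPS*, 2017.
20. R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.
21. C. Musco, C. Musco. Recursive sampling for the Nyström method. *NIPS*, 2017.
22. I. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 1938.
23. R. Shah, S. Silwal, H. Xu. Even faster kernel matrix linear algebra via density estimation. arXiv:2510.02540.
24. T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15, 2009.
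25. W. Zaremba, A. Gretton, M. Blaschko. B-test: a non-parametric, low variance kernel two-sample test. *NIPS*, 2013.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

Draw $t+1$ IID pairs from $\mu$ and scan them in order of nondecreasing length. Keep a pair $e$ unless the pairs already kept join its endpoints by a path of length at most $\lambda\sqrt{d_e}$. The kept pairs contain no cycle with at most $\lambda$ edges, since the last edge scanned in such a cycle would have been discarded.

Fewer than $2n$ pairs are kept. Otherwise, repeatedly deleting vertices of degree at most two would leave a nonempty subgraph of minimum degree at least three. The nonbacktracking walks of length $\lambda/2$ from one of its vertices would have distinct endpoints, and there are at least $3\cdot2^{\lambda/2-1}>n$ such walks.

A sample that is loose when the other $t$ samples are added to $H$ must have been kept. By exchangeability, the last sample has this property with probability at most $2n/(t+1)$. This probability is the expected measure in the statement. ∎

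### A.2 Proof of Proposition 3.2

There are at most $n+R\tau(4n+M)$ evaluations, which is of the stated order.

Let $W:=\sum_i\omega_i$, and let $\mathcal L$ be the set of loose pairs after step 2 of a round. By Lemma 3.1, its expected measure under the mixture is at most $1/(2\tau)$. Given $\mathcal L$, index $i$ fails to pass with probability at most $\tau\mu_i(\mathcal L)$. Hence at least half of the total weight passes in expectation, and the conditional expectation of the new $W$ is at most $3W/4$. By Markov's inequality, at the end
$$\mathbb P(W\ge2^{-\lambda})\le2^\lambda M(3/4)^R\le\delta/4 .$$

If $\mu_i(\mathcal L)>1/(2h)$, then $i$ passes with probability at most $e^{-\tau/(2h)}\le\delta/(4MR)$. So with probability at least $1-\delta/2$, every $i$ passes at least $\lambda$ times, and $\mu_i(\mathcal L)\le1/(2h)$ whenever $i$ passes. Assume this event.

Fix $i$ and $z>0$, and write
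$$A(z):=\#\{e:w_e^{(i)}D_e>z\},\qquad A_*(z):=\#\{e:\lambda^2w_e^{(i)}d_e>z\}.$$
The set counted by $A(z)$ can only shrink. At the start of a round it consists of the first $A(z)$ pairs in the ranking. Each of these has $\mu_i$-measure at least $1/(hA(z))$, so if $i$ passes, at most half of them belong to $\mathcal L$. Any of the others that remains above $z$ is counted by $A_*(z)$. Thus a pass gives
$$A_{\rm new}(z)\le\tfrac12A(z)+A_*(z).$$
After $\lambda$ passes, $A(z)-2A_*(z)\le2^{-\lambda}|E|<1$. Both counts are integers, so $A(z)\le2A_*(z)$. Integrating over $z>0$ gives (2). ∎

### A.3 Proof of Lemma 3.3

Write the increment of $\psi$ along a tree edge $f$ as $\sqrt{d_f}\,\xi_f$ with $\|\xi_f\|=1$, and let $\Gamma$ be the Gram matrix of the $\xi_f$. Summing increments along the tree path gives $d_e=a_e^T\Gamma a_e$. Therefore
$$y_e=a_e^TK_*a_e,\qquad K_*:=\Gamma+I/n .$$

Let $f$ lie on the tree path of $e$. Removing $f$ splits the tree in two, and $f$ is a shortest edge of $H$ across the resulting cut. Every path in $H$ between the endpoints of $e$ crosses this cut, so $d_f\le D_e$. It follows that $\|a_e\|^2\le nD_e$ and $y_e\le2D_e$. If $D_e>0$, the tree path has positive length, so $a_e\ne0$ and $y_e>0$.

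Consider an update from a positive definite $K$ to $K'$, and abbreviate $a=a_e$ and $y=y_e$. The matrix $K^{-1/2}K'K^{-1/2}$ has one eigenvalue $y/\hat y$, and its others equal $1$. So $K'$ is positive definite and $\det K'=(y/\hat y)\det K$. In particular all predictions lie in $[0,2D_e]$, which gives $|\zeta|\le1$. The Sherman–Morrison formula gives
$$K'^{-1}=K^{-1}+(1/y-1/\hat y)\,aa^T .$$

Define
$$\Phi(K):=\mathrm{tr}(K_*K^{-1})-\log\det(K_*K^{-1})-(n-1)\ge0 .$$
Since $\mathrm{tr}K_*\le2(n-1)$ and $K_*\succeq I/n$, we have $\Phi(2I)\le n\log(2n)$. The formulas for $K'^{-1}$ and $\det K'$ yield
$$\Phi(K)-\Phi(K')=\frac y{\hat y}-1-\log\frac y{\hat y}\ \ge\ \frac12\left(\frac{y-\hat y}{\max\{y,\hat y\}}\right)^2,$$
where the inequality is Taylor's theorem at $1$.

The right side is at least $\zeta^2/2$. Indeed, if $\hat y\le2D_e$, then $\tilde y_e=\hat y$ and $\max\{y,\hat y\}\le2D_e$. If $\hat y>2D_e$, then $|\zeta|=1-y/(2D_e)\le1-y/\hat y$. Summing over the updates proves (4). ∎

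### A.4 Proof of Theorem 3.4

A rejected epoch contributes more than $B/M$ to the sum (4). So fewer than $M$ epochs are rejected, and at most $2M$ are run. They make
$$2MN=O\left(\lambda^2\left(M\Lambda+\sqrt{MB\Lambda}\right)/\varepsilon\right)$$
evaluations at most. Together with Proposition 3.2, this gives the stated cost.

Consider one epoch for distribution $i$, conditioned on everything before it. Let $m_t$ be the conditional mean of $\zeta_t$ given the past. Pairs with $D_e=0$ have $y_e=\tilde y_e=0$, so
$$2S_im_t=\sum\nolimits_ew_e^{(i)}(y_e-\tilde y_e).$$
Comparing with (5) gives $Z_t-Q_i=2S_i(\zeta_t-m_t)$.

For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$, an inequality familiar from second-order regret bounds [7]. For $|\theta|\le1/2$, the conditional mean of $\exp(\theta\zeta_t-\theta^2\zeta_t^2)$ is therefore at most $1+\theta m_t\le e^{\theta m_t}$. Iterating,
$$\mathbb E\exp\left(\theta\sum\nolimits_t(\zeta_t-m_t)-\theta^2\sum\nolimits_t\zeta_t^2\right)\le1 .$$
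Take $\theta=\pm\sqrt{\Lambda/V}$, which is allowed because $V\ge4\Lambda$. Markov's inequality gives
$$\mathbb P\left(\sum\nolimits_t\zeta_t^2\le V\ \text{ and }\ \left|\sum\nolimits_t(\zeta_t-m_t)\right|>2\sqrt{V\Lambda}\right)\le2e^{-\Lambda}.$$
A union bound over at most $2M$ epochs costs $4Me^{-\Lambda}=\delta/2$. Outside this event, and provided (2) holds, every accepted epoch has error at most
$$4S_i\sqrt{V\Lambda}/N\le8\lambda^2Q_i\sqrt{V\Lambda}/N\le\varepsilon Q_i .\qquad∎$$

### A.5 Proof of Lemma 4.1

Cover $I$ by $\lfloor|I|/\gamma\rfloor+1$ half-open intervals of length $\gamma$. The preimage of each is an antichain. By Sperner's theorem, an antichain has at most $\binom t{\lfloor t/2\rfloor}\le2^t/\sqrt t$ elements. ∎

### A.6 Proof of Proposition 4.2

Let $d_+,d_0,d_-$ be the distances between unit vectors with inner products $\frac12,0,-\frac12$. These are $1,\sqrt2,\sqrt3$ in the Euclidean case and $\pi/3,\pi/2,2\pi/3$ in the geodesic case. In both cases
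$$d_--d_+\ge\tfrac25d_-,\qquad d_0-d_+\ge\tfrac14d_0 .\tag{9}$$

*The instance.* Take $q$ *anchors* and $M$ disjoint groups of $s$ *test points*. There is one anchor of each color in $[q]$, and anchors have sign $+1$. Each test point gets a uniform color $\chi_j\in[q]$ and a uniform sign $\sigma_j$, all independently. With orthonormal vectors $f_1,\dots,f_n,f'_1,\dots,f'_q$, put
$$x^{(j)}:=(f_j+\sigma_jf'_{\chi_j})/\sqrt2 .$$
Any leftover point is $f_j$ and has a color of its own. Points of different colors are at distance $d_0$. Points of the same color are at distance $d_+$ or $d_-$ according as their signs agree or differ. Let $p^{(i)}$ put mass $32/(33q)$ on each anchor and $1/(33s)$ on each point of group $i$.

By averaging, it suffices to show that a deterministic algorithm making $T\le Msq/128$ evaluations succeeds with probability at most $1/2$.

*Most signs stay hidden.* To *open* a point is to reveal its color and sign. Initially only the test points are closed. After each evaluation, we open both endpoints if their colors agree. We also open any endpoint that has now taken part in at least $q/2$ evaluations.

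Consider the transcript, including the openings. An assignment of colors and signs produces this transcript exactly when it matches the open points and gives each closed point a color different from those of the points it has been compared with. The conditional distribution is uniform on these assignments. This has two consequences.

- Given the transcript and all other colors, the color of a closed point is uniform on more than $q/2$ values.
- Given the transcript and all colors, the signs of closed points are independent and uniform.

By the first, an evaluation with a closed endpoint finds equal colors with conditional probability at most $2/q$. Equal colors therefore open at most $4T/q$ points in expectation. At most $4T/q$ points take part in $q/2$ or more evaluations. Hence the expected number of test points opened is at most $8T/q\le Ms/16$.

Call a test point *crowded* if more than $16s/q$ other points of its group share its color. By Markov's inequality this has probability at most $1/16$. So there is a group $i$ in which the expected number of open or crowded points is at most $s/8$. With probability at least $3/4$, the set $J$ of its closed, uncrowded points has $|J|\ge s/2$.

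*The hidden signs matter.* Condition on the transcript, all colors, and all signs outside $J$. The output is now fixed, while the signs in $J$ are independent and uniform. For $j\in J$, changing $\sigma_j$ from $-1$ to $+1$ decreases $Q_i$ by
$$2p_j^{(i)}(d_--d_+)\sum_{k\ne j:\ \chi_k=\chi_j}p_k^{(i)}\sigma_k\ \ge\ \frac2{33s}\cdot\frac{2d_-}5\cdot\frac{32-16}{33q}\ \ge\ \frac{d_-}{100sq},$$
whatever the other signs are.

Since $Q_i\le d_-$, success requires $Q_i$ to lie in a fixed interval of length $2\varepsilon d_-$. If $|J|\ge s/2$, Lemma 4.1 bounds the probability of this by
$$(1+200\varepsilon sq)\sqrt{2/s}\le\frac18+\frac{200\sqrt2}{2400}<\frac14 .$$
The total success probability is at most $1/4+1/4$. ∎

### A.7 Proof of Proposition 4.3

Set aside $\lfloor n/2\rfloor$ single points, and form $\lfloor n/(2q)\rfloor$ disjoint blocks of size $q$ from the rest. Choose $M$ distinct combinations of a single point and a block. For each, let $p^{(i)}$ put mass $1/2$ on the point and spread mass $1/2$ uniformly over the block. These combinations contain $Mq$ distinct pairs joining a single point to its block.

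In the null instance all points are orthonormal. For any one of the $Mq$ pairs, there is an alternative instance in which only that inner product changes, to $1/2$. By (9), the corresponding $Q_i$ drops by
$$(d_0-d_+)/(2q)\ge d_0/(8q)>2\varepsilon d_0 .$$
Both values of $Q_i$ are at most $d_0$, so no output is correct for both.

With the same random bits, the two executions coincide unless that pair is evaluated. An algorithm that succeeds with probability $2/3$ on both must therefore evaluate the pair with probability at least $1/3$ on the null instance. Summing over the $Mq$ pairs gives the result. ∎

### A.8 Proof of Proposition 4.4

Take $p$ uniform and $x^{(j)}:=\cos(1/n)f_0+\sin(1/n)f_j$, with $f_0,\dots,f_n$ orthonormal. All pairs have the same distance $d_*\le2/n$. Replacing one $x^{(j)}$ by $f_j$ puts it at distance $d_0\ge\sqrt2$ from the others. This multiplies $Q$ by
$$\frac{n-2}n+\frac{2d_0}{nd_*}\ge1-\frac2n+\sqrt2>2 .$$
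No output is correct for both instances. As in §A.7, each point must take part in an evaluation with probability at least $1/3$ on the original instance. Each evaluation involves two points, so at least $n/6$ are needed. ∎

### A.9 Proof of Proposition 4.5

Let the $d_e$ be IID uniform on $\{1,2\}$, and put $q:=\min\{\lfloor n/2\rfloor,\lfloor1/(100\varepsilon)\rfloor\}\ge12$. Form two families of $\lfloor n/(2q)\rfloor$ blocks of size $q$, all disjoint. Choose $M':=\min\{M,\lfloor n/(2q)\rfloor^2\}$ distinct combinations of one block from each family, and let $p^{(i)}$ be uniform on the $i$th union. Repeat distributions if $M'<M$. Each combination has its own $q^2$ cross pairs.

Suppose a deterministic algorithm makes at most $M'q^2/8$ evaluations. For some $i$, it evaluates at most $q^2/8$ of that combination's cross pairs in expectation. So with probability at least $3/4$, it leaves at least $q^2/2$ of them unevaluated.

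Given the transcript and all other entries, these distances are independent and uniform, and each changes $Q_i$ by $1/(2q^2)$. Since $Q_i\le2$, Lemma 4.1 bounds the conditional success probability by $(1+8\varepsilon q^2)\sqrt2/q<1/4$. The total success probability is at most $1/2$. Finally, $M'q^2=\Omega(\min\{n^2,M/\varepsilon^2\})$. ∎

### A.10 Proof of Lemma 5.1

Condition on $c$ and $\bar G$. For each ordered pair of pieces, consider the event that the first piece's bin in the first assignment equals the second piece's bin in the second assignment. These events have probability $1/L$ and are pairwise independent. So (6) is unbiased, and the expected number of events that occur is at most $4n^2/L\le4nb$. The conditional variance is
$$4(L-1)\sum\nolimits_{j,k}\frac{p_j^2p_k^2}{n_jn_k}(G-\bar G)_{jk}^2 .$$

Put $\rho:=\sum_jp_j\sqrt{r_j}$, so that $\rho^2\le g$ by Cauchy–Schwarz. Then
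$$\frac{p_j^2}{n_j}\le\frac{p_j^2}{n\nu_j}=\frac{\rho^2\nu_j}{nr_j}\le\frac{g\nu_j}{nr_j}.$$
With $L-1\le n/b$ and (7), this gives $\mathrm{Var}(\hat Q)\le4\eta\,\mathbb E[g^2]/(nb)$.

Finally, $g$ is the minimum of two independent nonnegative variables of mean $Q$. Its square is at most their product, so $\mathbb E[g^2]\le Q^2$. ∎

### A.11 Proof of Theorem 5.2

Condition on $c$, and draw one more index $j_{N+1}$ for the analysis. For every $k$,
$$\|P_{t+1}\phi_k\|^2=\|P_t\phi_k\|^2-(\phi_{j_{t+1}}^TP_t\phi_k)^2 .$$
Taking expectations and summing over $t$ gives
$$\sum_{t=0}^N\mathbb E\sum\nolimits_j\nu_j(\phi_j^TP_t\phi_k)^2\le1 .$$
Since $(G-\bar G)_{jk}=\sqrt{r_jr_k}\,\phi_j^T\bar P\phi_k$, convexity of the square gives (7) with $\eta=1/(N+1)$. Lemma 5.1 now gives the variance bound.

To compute $v^T\bar Gv'$, write $z:=\sum_jv_j\sqrt{r_j}\phi_j$ and define $z'$ likewise. The numbers $\alpha_t:=\phi_{j_t}^TP_{t-1}z'$ satisfy $(I-P_t)z'=\sum_{t'\le t}\alpha_{t'}\phi_{j_{t'}}$. Therefore
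$$\alpha_t=\phi_{j_t}^Tz'-\sum_{t'<t}\alpha_{t'}\,\phi_{j_t}^T\phi_{j_{t'}},\qquad v^T\bar Gv'=\sum_{t=1}^N\frac{N+1-t}{N+1}\,\alpha_t\,\phi_{j_t}^Tz .$$
All inner products here are determined by rows $j_1,\dots,j_N$ of $G$. The vectors in (6) have $O(n)$ nonzero entries in total, so its $L+1$ forms in $\bar G$ cost $O(nN+LN^2)=O(nN)$ operations.

Choosing $c$ takes at most $2n$ evaluations, and the $N$ rows take at most $nN$. The bins take at most $4nN$ evaluations and $O(nN)$ operations in expectation. ∎

### A.12 Proof of Theorem 5.3

We first show that
$$\mathbb E|I_j\triangle I_k|=d_{jk},\qquad\mathbb E|I_j|^2\le\kappa r_j^2,\tag{10}$$
with $\kappa=\pi/2$ in the Euclidean case and $\kappa=16/\pi$ in the geodesic case. In the Euclidean case $|I_j\triangle I_k|=\sqrt{\pi/2}\,|u^T(x^{(j)}-x^{(k)})|$, and (10) follows from the first two absolute moments of a Gaussian.

In the geodesic case, let $u_\perp$ be the component of $u$ orthogonal to $x^{(c)}$. Then
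$$z_j+t\cos r_j=(u_\perp+tx^{(c)})^Tx^{(j)}.$$
If $t$ is independent of $u$ with distribution function $\mathrm{erf}(t/\sqrt2)$, the vector $u_\perp+tx^{(c)}$ is a standard Gaussian conditioned to have positive inner product with $x^{(c)}$. Whether a hyperplane separates two points is unchanged by negating its normal. So $\mathbb E|I_j\triangle I_k|$ is $\pi$ times the probability that a uniform hyperplane through the origin separates $x^{(j)}$ and $x^{(k)}$. That probability is $d_{jk}/\pi$ by Lemma 3.2 of [13].

Since $|I_c|=0$, we have $\mathbb E|I_j|=r_j$. If $r_j\ge\pi/4$, then $|I_j|\le\pi$ gives $\mathbb E|I_j|^2\le\pi r_j\le4r_j^2$. If $r_j<\pi/4$, then $\mathrm{erf}(t/\sqrt2)\le\sqrt{2/\pi}\,t$ gives
$$|I_j|\le\sqrt{2\pi}\,\max\{-z_j,0\}/\cos r_j .$$
As $z_j\sim\mathcal N(0,\sin^2r_j)$, we get $\mathbb E|I_j|^2\le\pi\tan^2r_j\le16r_j^2/\pi$. This proves (10).

In both cases, $|I_j\cap I_k|=\frac12(|I_j|+|I_k|-|I_j\triangle I_k|)$ has mean $G_{jk}$. Its second moment is at most $\mathbb E[|I_j||I_k|]\le\kappa r_jr_k$. Hence (7) holds with $\eta=\kappa/N$, and Lemma 5.1 gives (8).

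For one direction, all the intervals are obtained from $U^TX$ and $r$ in time $O(n)$. The form
$$\sum\nolimits_{j,k}v_jv'_k|I_j\cap I_k|=\int\Big(\sum\nolimits_jv_j1_{I_j}\Big)\Big(\sum\nolimits_kv'_k1_{I_k}\Big)$$
is computed by sorting the endpoints that occur in it. All the forms in (6) thus cost $O(n\log n)$ per direction. The expected $O(nb)$ exact distances cost $O(m)$ each. ∎

### A.13 Proof of Theorem 1.1

*Upper bounds.* Evaluating every pair always suffices, so assume $M\le n^2$ and take $\delta=1/3$. Theorem 3.4 gives the bound on $T_{\rm neg}$.

For a metric, apply Proposition 3.2. For each $i$ with $S_i>0$, sample pairs with probabilities $w_e^{(i)}D_e/S_i$. Under (2), the variable $d_e/D_e\in[0,1]$ has mean $Q_i/S_i\ge1/(2\lambda^2)$. By the multiplicative Chernoff bound, $\lceil6\lambda^2\varepsilon^{-2}\log(4M/\delta)\rceil$ samples estimate this mean to relative error $\varepsilon$, except with probability $\delta/(2M)$. This gives the bound on $T_{\rm met}$.

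For $M=1$, apply Theorem 5.2 with $N=\lceil5/(\varepsilon\sqrt n)\rceil$, stopping if the number of evaluations would exceed $6(5N+2)n$. By Chebyshev's and Markov's inequalities, the failure probability is at most $4/25+1/6<1/3$. If this $N$ exceeds $n$, then $F_{\rm neg}=\Omega(n^2)$ and we evaluate every pair instead.

*Lower bounds.* Proposition 4.4 gives $\Omega(n)$ in all cases. With Proposition 4.5, this settles $T_{\rm met}$. For $T_{\rm neg}$ there are two cases.

Suppose $M\le n/256$, so that $M\le\sqrt{nM}$. Take
$$s:=\lfloor n/(2M)\rfloor\ge128,\qquad q:=\min\left\{\lfloor n/2\rfloor,\ \left\lfloor1/(2400\varepsilon\sqrt s)\right\rfloor\right\}.$$
If $q\ge1$, Proposition 4.2 and $Ms\ge n/4$ give a lower bound of order $nq=\Omega(\min\{n^2,\sqrt{nM}/\varepsilon\})$. If $q=0$, then $\sqrt{nM}/\varepsilon\le2400n$, and the $\Omega(n)$ bound suffices.

Suppose instead that $M>n/256$, so that $\sqrt{nM}\le16M$. Take
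$$q:=\min\{\lfloor n/2\rfloor,\lfloor1/(17\varepsilon)\rfloor\},\qquad M':=\min\{M,\lfloor n/2\rfloor\lfloor n/(2q)\rfloor\}.$$
Apply Proposition 4.3 with $M'$ distributions, repeated as needed to make $M$. This gives a lower bound of order
$$M'q=\Omega(\min\{n^2,Mn,M/\varepsilon\})=\Omega(\min\{n^2,M/\varepsilon\}).\qquad∎$$
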